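# Rank bounds for CSP refutation by Lovász–Schrijver₊ beyond the spectral threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Boolean predicate $P$ of arity $k\ge3$, let $\mathrm{cmplx}(P)$ be the least $t$ such that $P$ supports no $t$-wise uniform distribution. Mori and Witmer proved that the Sherali–Adams₊ and Lovász–Schrijver₊ ($\mathrm{LS}_+$) hierarchies need about $n^{\mathrm{cmplx}(P)/2}$ constraints to refute a random instance of $\mathrm{CSP}(P)$ in constantly many rounds. This exponent is now known to be exact for sum of squares.

We show that $\mathrm{LS}_+$, applied to the standard relaxation in the original variables, is governed by a different parameter. Let $\ell(P)$ be the least number of inputs that can be fixed so that $P$ no longer supports a distribution with uniform marginals on the others. For monotone $P$ with $\ell\ge2$, the exponent for $\mathrm{LS}_+$ is exactly $\ell$. For $k$-SAT it is therefore $k-1$ rather than $k/2$. For arbitrary $P$ with $\ell\ge2$, it lies between $(\ell+1)/2$ and $\ell$, and both ends occur. At large constant density we get a dichotomy for all nonconstant predicates: the rank is constant if $\ell\le1$ and linear otherwise.

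## 1 Introduction

Random constraint satisfaction problems are a standard test of the strength of convex relaxations. Fix a nonconstant predicate $P:\{\pm1\}^k\to\{0,1\}$ with $k\ge3$. A random instance of $\mathrm{CSP}(P)$ has $n$ variables and $m=\Delta n$ independent constraints, each applying $P$ to random literals on $k$ distinct variables. Once $\Delta$ exceeds a constant, the instance is unsatisfiable with high probability. A hierarchy *refutes* it in $r$ rounds if its $r$th relaxation is infeasible. We want to know how large $m$ must be for constantly many rounds to suffice.

The known answers depend on $\mathrm{cmplx}(P)$, the least $t$ for which no $t$-wise uniform distribution is supported on $P^{-1}(1)$. Allen, O'Donnell, and Witmer gave spectral refutations with $\widetilde O(n^{t/2})$ constraints when $t=\mathrm{cmplx}(P)\ge2$ [AOW15]. Mori and Witmer, extending [BGMT12, TW13, OW14], proved a lower bound with the same exponent for three semidefinite hierarchies.

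**Theorem 1.1** ([MW16])**.** *If $t=\mathrm{cmplx}(P)\ge3$ and $m\le n^{t/2-\varepsilon}$, then with high probability Sherali–Adams₊ ($\mathrm{SA}_+$), $\mathrm{LS}_+$, and static $\mathrm{LS}_+$ each need $\Omega(n^{\varepsilon/(t-2)})$ rounds to refute a random instance.*

Kothari, Mori, O'Donnell, and Witmer then showed that even sum of squares (SOS) needs degree $\Omega(n/(\Delta^{2/(t-2)}\log\Delta))$ [KMOW17]. This is tight for SOS up to logarithmic factors [RRS17], and it has been extended to CSPs without literals [CdX26]. Since SOS simulates $\mathrm{LS}_+$, it also gives the best $\mathrm{LS}_+$ rank bound we know of for these instances.

Much weaker hierarchies reach the same threshold. O'Donnell and Schramm showed that constantly many rounds of the Sherali–Adams linear program refute with $n^{\lceil k/2\rceil+\varepsilon}$ constraints [OS19], and Kothari and Lin removed the ceiling [KL26]. So for $k$-SAT, the exponent in Theorem 1.1 is optimal for $\mathrm{SA}_+$ and static $\mathrm{LS}_+$. These upper bounds do not apply to the remaining hierarchy.

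> Does $\mathrm{LS}_+$ also refute at $n^{\mathrm{cmplx}(P)/2}$ constraints? If not, which property of $P$ determines how many it needs?

**Results.** The answer to the first question is no. A *face* of codimension $j$ is obtained from $\{\pm1\}^k$ by fixing $j$ coordinates. Call it *balanced* if some distribution on its satisfying assignments gives mean zero to every unfixed coordinate. Define

$$\ell(P)=\text{the least codimension of an unbalanced face.}$$

Call $P$ *oblivious* if the faces of codimension $\ell-1$ can be balanced without looking at the fixed values. That is, every set of $k-\ell+1$ coordinates carries a mean-zero distribution on partial assignments that force $P=1$. Monotone predicates with $\ell\ge1$ are oblivious, and so is not-all-equal (NAE).

Let $\mathrm{rank}(\mathcal I)$ be the number of rounds of $\mathrm{LS}_+$ needed to refute $\mathcal I$. As in [MW16], we start from the clause relaxation in the $n$ original variables. Our lower bounds also hold if we start from the convex hull of each constraint, but we make no claim about formulations with auxiliary variables. Below, $\mathcal I$ is random, and $\Delta_0$ and all implied constants depend only on $P$.

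**Theorem 1.2.** *Let $P$ be oblivious, for example monotone, with $\ell=\ell(P)\ge2$. If $\Delta\ge\Delta_0$, then with high probability*

$$\Omega\!\left(\frac{n}{\Delta^{1/(\ell-1)}\log\Delta}\right)\le\mathrm{rank}(\mathcal I)\le O\!\left(1+\frac{n}{\Delta^{1/(\ell-1)}}\right).$$

Thus the rank is constant at $m=n^{\ell}$ and polynomial at $m=n^{\ell-\varepsilon}$. For $k$-SAT we have $\ell=k-1$. Between $n^{k/2+\varepsilon}$ and $n^{k-1-\varepsilon}$ clauses, $\mathrm{LS}_+$ therefore needs polynomially many rounds on formulas that the Sherali–Adams linear program refutes in constantly many.

Our second theorem covers every predicate.

**Theorem 1.3.** *Let $P$ be nonconstant, let $\ell=\ell(P)$, and let $\Delta\ge\Delta_0$. If $\ell\le1$, then with high probability $\mathrm{rank}(\mathcal I)\le k+1$. If $\ell\ge2$, then with high probability*

$$\Omega\!\left(\frac{n}{\Delta^{2/(\ell-1)}\log\Delta}\right)\le\mathrm{rank}(\mathcal I)\le O\!\left(1+\frac{n}{\Delta^{1/(\ell-1)}}\right).$$

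At large constant density, the rank is thus linear exactly when $\ell\ge2$. Tulsiani and Worah had shown that pairwise uniformity is sufficient [TW13]. Since $\ell\ge\mathrm{cmplx}(P)-1$, Theorem 1.3 contains the $\mathrm{LS}_+$ bound implied by [KMOW17], and improves it whenever $\ell\ge\mathrm{cmplx}(P)$.

Neither of the exponents $(\ell+1)/2$ and $\ell$ can be improved for all predicates: the first is attained by XOR of even arity (Proposition 7.3), and the second by $k$-SAT. We do not determine the exponent for every non-oblivious predicate.

No function of $\mathrm{cmplx}(P)$ bounds the exponent for $\mathrm{LS}_+$.

**Corollary 1.4.** *For every integer $\ell\ge2$ there is a predicate with $\mathrm{cmplx}(P)=2$ for which the following hold with high probability. Constantly many rounds of $\mathrm{SA}_+$ refute when $m\ge\Delta_0n$, while $\mathrm{LS}_+$ needs $n^{\Omega(\varepsilon)}$ rounds when $m\le n^{\ell-\varepsilon}$, for any fixed $\varepsilon>0$.*

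For $\ell=2$ one can take NAE-3SAT, a standard example of a problem that the basic SDP refutes at constant density [DMO+19].

Finally, the logarithm in the lower bound of Theorem 1.2 cannot be removed in general.

**Proposition 1.5.** *For $k$-SAT and NAE-$k$-SAT with $\Delta_0\le\Delta\le n^{k-2}/\log^{2k}n$, with high probability $\mathrm{rank}(\mathcal I)=\Theta\big(n/(\Delta^{1/(k-2)}\log\Delta)\big)$.*

**Techniques.** As in earlier $\mathrm{LS}_+$ lower bounds [BGH+06, AAT05], we use half-integral points and restore expansion after each round. From [TW13, MW16] we take the idea that a covariance matrix is positive semidefinite if it splits into blocks that come from true distributions. We cannot use their consistent local distributions, because at our densities these need not exist.

For oblivious predicates we use matchings instead. Matchings play a similar role in resolution lower bounds [Ben01, BG03], and the NAE case of our Lemma 4.2 is essentially a theorem of Lovász on 2-coloring hypergraphs [Lov70]. For general predicates we remove whole trees of constraints at a time. In both cases the blocks come from a submodular potential of the kind used by Hrushovski [Hru93].

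The upper bounds fix some variables and refute what remains, as in [BKPS02]. The logarithmic saving in Proposition 1.5 adapts an argument of Feige, Krivelevich, and Reichman for bootstrap percolation [FKR17].

## 2 Preliminaries

### 2.1 Constraint satisfaction problems

We identify $+1$ with true. A constraint is a pair $(c,S)$, where $c\in\{\pm1\}^k$ and the scope $S$ is a tuple of $k$ distinct variables. It requires $P(c\circ x_S)=1$, where $\circ$ is the coordinatewise product. A random instance consists of $m$ independent uniform constraints, with repetitions counted separately.

A constraint is *inside* $A\subseteq[n]$ if all its variables lie in $A$, and $e(A)$ is the number of constraints inside $A$. A distribution is *centered* if every coordinate has mean zero. Logarithms are natural. Throughout, $\ell=\ell(P)$ and $d=k-\ell$.

**Fact 2.1.** *We have $\mathrm{cmplx}(P)-1\le\ell\le k-1$. Every face of dimension at least $d+1$ is balanced. If $\ell\ge1$, every face of dimension at least $d$ contains a satisfying assignment.*

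*Proof.* Conditioning a $(t-1)$-wise uniform distribution on at most $t-2$ coordinates leaves the others with mean zero, which gives the first inequality. A one-dimensional face through a falsifying assignment is unbalanced, which gives the second. The next statement is the definition of $\ell$. Finally, a face of dimension $d$ is half of a balanced face, and both halves of a balanced face contain satisfying assignments. ∎

A monotone predicate with $\ell\ge1$ is oblivious, because a distribution that balances the face whose fixed coordinates are all false works for any fixed values. Two families of examples will be useful.

- *At least $g$ of $k$ inputs are true*, where $2\le2g\le k$. Any $2g$ coordinates force $P=1$ if a random half of them are set true. A face of dimension $2g-1$ whose fixed coordinates are false is unbalanced. So $\ell=k-2g+1$. The case $g=1$ is $k$-SAT.
- *The band predicate $|\sum_iz_i|\le w$*, where $1\le w\le k-2$ and $w\equiv k\pmod 2$. Any $k-w$ coordinates force $P=1$ if a random half of them are set true and the rest false. Fixing $w+1$ coordinates to true forces the others to have negative sum. So $\ell=w+1$ and $P$ is oblivious. The case $w=k-2$ is NAE.

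### 2.2 The Lovász–Schrijver₊ hierarchy

Let $L_{\mathcal I}$ be the set of $y\in[-1,1]^n$ satisfying $\langle f,c\circ y_S\rangle\le k-2$ for every constraint $(c,S)$ and every $f\in P^{-1}(0)$. This is the clause relaxation of [MW16] in $\pm1$ coordinates. Let $K_{\mathcal I}\subseteq L_{\mathcal I}$ be the set of $y\in[-1,1]^n$ with $c\circ y_S\in\mathrm{conv}\,P^{-1}(1)$ for every constraint.

In these coordinates, the operator of [LS91] takes the following form.

**Definition 2.2.** For convex $Q\subseteq[-1,1]^n$, a point $y$ lies in $N_+(Q)$ if there is a symmetric matrix $Y$ with unit diagonal such that $Y-yy^\top$ is positive semidefinite (PSD) and

$$y+bY_i\in(1+by_i)\,Q\qquad\text{for all }i\in[n],\ b\in\{\pm1\}.$$

Here $Y_i$ is the $i$th column. We define $\mathrm{rank}(\mathcal I)$ as the least $r$ with $N_+^r(L_{\mathcal I})=\emptyset$.

The set $N_+(Q)$ is convex and is monotone in $Q$. When $1+by_i>0$, we call

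$$y^{i,b}=\frac{y+bY_i}{1+by_i}\in Q$$

the result of *conditioning* on $x_i=b$. Its $i$th coordinate is $b$, and $y$ is a convex combination of these points as $b$ varies. Hence $N_+(Q)\subseteq Q$, and conditioning preserves every *integral* coordinate of $y$, meaning one equal to $\pm1$. Conditioning on all variables of a scope shows that

$$N_+^{k}(L_{\mathcal I})\subseteq K_{\mathcal I}.\tag{1}$$

### 2.3 Expansion

We prove the two lower bounds together. Assume $\ell\ge2$, and define $a$ and $\alpha=k-a$ as follows.

| | $a$ | $2\alpha$ |
|---|---|---|
| Oblivious case (Theorem 1.2) | $\ell$ | $2d$ |
| General case (Theorem 1.3) | $(\ell+1)/2$ | $k+d-1$ |

In both cases $a\ge3/2$ and $\alpha\ge1$. For $A\subseteq[n]$ put

$$\phi(A)=2|A|-2\alpha\,e(A).$$

This function is integer-valued, and it is even in the oblivious case. Because $e$ is supermodular, $\phi$ is submodular:

$$\phi(A\cup B)+\phi(A\cap B)\le\phi(A)+\phi(B).$$

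**Lemma 2.3.** *There is a constant $\kappa>0$ with the following property. Let $\Delta\ge3$, $s=\kappa n\Delta^{-1/(a-1)}$, and $\delta=1/(8\alpha\log\Delta)$. With probability $1-O(s^{-1/4})$,*

$$\phi(A)\ge2\delta|A|\qquad\text{whenever }|A|\le s.\tag{2}$$

The proof is a standard union bound and appears in Appendix A.

## 3 Overview of the proof

Consider 3-SAT with $n^{2-\varepsilon}$ clauses. A small set of clauses may have no variable that occurs only once, so arguments from boundary expansion fail. But every small set still has more variables than clauses. We maintain this property while setting variables: every small nonempty set $G$ of remaining clauses has at least $|G|+1$ unset variables. The corresponding point gives each unset variable the value $0$.

The proof has three steps. In Section 4 we show that one spare variable is enough to give a centered distribution on solutions. In Section 5 we show that sets with exactly one spare variable merge when they overlap, so the maximal ones divide the unset variables into small blocks. Setting an entire block preserves the property. In Section 6 we give each block a centered distribution and declare different blocks uncorrelated. The blocks take the place of the components of the correlation graph in [MW16].

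The distributions chosen in different rounds are unrelated. This is allowed because Definition 2.2 passes only first moments from one round to the next. It is the feature of $\mathrm{LS}_+$ that the static hierarchies do not share.

In the general case $\phi$ may be odd, so some sets have only half a spare variable and may bias their variables. We call these sets pieces and assign them as soon as they appear. There are no pieces in the oblivious case.

Section 7 proves the upper bounds.

## 4 Loose sets of constraints have centered solutions

Let $F$ be a set of variables, which we think of as already assigned. For a set $G$ of constraints, let $\Gamma_F(G)$ be the set of variables of $G$ outside $F$. Let $f_F(G)$ count the occurrences of variables of $F$ in $G$, with multiplicity.

**Definition 4.1.** A set $H$ of constraints is *loose over $F$* if every nonempty $G\subseteq H$ satisfies

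$$\begin{aligned}|\Gamma_F(G)|&\ge d|G|+1&&\text{in the oblivious case,}\\ 2|\Gamma_F(G)|+f_F(G)&\ge(k+d-1)|G|+2&&\text{in the general case.}\end{aligned}$$

**Lemma 4.2.** *Let $H$ be loose over $F$, and let $W\supseteq\Gamma_F(H)$ be disjoint from $F$. For every $\rho\in\{\pm1\}^F$ there is a centered distribution on assignments $\sigma\in\{\pm1\}^W$ such that $\rho\cup\sigma$ always satisfies $H$.*

*Proof in the oblivious case.* By Hall's theorem there are pairwise disjoint sets $O_C\subseteq\Gamma_F(\{C\})$ of size $d$, one for each $C\in H$. Give independent uniform values to the variables of $W$ that lie in no $O_C$. We then handle the constraints one at a time, assigning $O_C$ when we handle $C$ and keeping every assigned variable of $W$ marginally uniform.

Let $G\ne\emptyset$ be the set of constraints not yet handled. Exactly $d|G|$ variables of $W$ are unassigned. By looseness, some $C\in G$ contains a variable $v\in W$ that is already assigned.

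Obliviousness gives a centered distribution $\mu$ on the $d+1$ variables $O_C\cup\{v\}$ whose outcomes force $C$ to be satisfied. Sample $O_C$ from $\mu$ conditioned on the value of $v$. Since $v$ is uniform, these $d+1$ variables have joint law $\mu$. The new variables are therefore uniform, and $C$ is satisfied whatever happens later. ∎

*Proof in the general case.* We use induction on $|H|$. The empty case is trivial.

For $U\subseteq\Gamma_F(H)$, let $N(U)$ be the set of constraints of $H$ that meet $U$. Let $\mathcal G_U$ be the bipartite incidence graph between $U$ and $N(U)$. For any subgraph of the incidence graph, define

$$g=2\cdot\#\text{variables}-\#\text{edges}-(d-1)\cdot\#\text{constraints}.$$

This quantity is additive over components, and an isolated constraint has $g\le0$.

A component of the incidence graph between $\Gamma_F(H)$ and $H$, with constraint set $G$, has $k|G|-f_F(G)$ edges. By looseness it has $g\ge2$. We can therefore choose an inclusion-minimal $U$ such that $\mathcal G_U$ is connected and $g(\mathcal G_U)\ge2$.

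*The graph $\mathcal G_U$ is a tree.* Otherwise some variable $v$ lies on a cycle. Let $j$ be its degree. Deleting $v$ leaves at most $j-1$ components. Each is an isolated constraint or equals $\mathcal G_{U'}$ for some $U'\subsetneq U$, so each has $g\le1$. Then $g(\mathcal G_U)\le(j-1)+2-j=1$, a contradiction.

For $U'\subseteq U$ with $\mathcal G_{U'}$ connected, counting the edges of this tree gives

$$g(\mathcal G_{U'})=|U'|-d|N(U')|+1.$$

Hence $|U|>d|N(U)|$, while $|U'|\le d|N(U')|$ for every such proper subset $U'$.

*Every $C\in N(U)$ has at least $d+1$ variables in $U$.* Suppose $C$ has at most $d$, and delete $C$ together with those variables. Each remaining component is again an isolated constraint or some $\mathcal G_{U'}$ with $U'\subsetneq U$. So at most $d(|N(U)|-1)$ variables remain. This gives $|U|\le d|N(U)|$, a contradiction.

The constraints in $H\setminus N(U)$ avoid $U$. By induction we can satisfy them with a centered distribution on $W\setminus U$. Fix an outcome. Each $C\in N(U)$ is now restricted to a face of dimension at least $d+1$, so it has a centered distribution $\mu_C$ on satisfying assignments to its variables in $U$.

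Root $\mathcal G_U$ at a variable and give that variable a uniform value. Moving down the tree, sample the children of each constraint $C$ from $\mu_C$ conditioned on its parent. Every variable of $U$ is then uniform, and every constraint of $N(U)$ is satisfied. ∎

## 5 The free variables split into small blocks

In this section and the next, fix an instance satisfying (2) and an integer $r\ge1$ with

$$(k+1)(2r+1)\le2\delta s.\tag{3}$$

Call a set of variables *small* if its size is at most $s$, and *tiny* if its size is at most $s/(k+1)$. Singletons are tiny. By (2) and (3), every small set with $\phi\le2r+1$ is tiny. A union of at most $k+1$ tiny sets is small.

**Definition 5.1.** A small set $X$ is *closed* if $\phi(X)\le2r$ and $\phi(A)>\phi(X)$ for every small $A\supsetneq X$. A *$j$-extension* of $X$ is a small set $A\supseteq X$ with $\phi(A)=\phi(X)+j$.

Let $X$ be closed. Its 1-extensions are tiny. If two of them, $A$ and $B$, meet outside $X$, then $\phi(A\cap B)\ge\phi(X)+1$. By submodularity and closedness, $A\cup B$ is then also a 1-extension. So the sets $A\setminus X$, for maximal 1-extensions $A$, are pairwise disjoint. We call them the *pieces* of $X$.

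Let $X^+$ be the union of $X$ and its pieces; this set need not be small. Variables outside $X^+$ are *free*. By definition,

$$\phi(A)\ge\phi(X)+2\quad\text{for every small }A\supseteq X\text{ containing a free variable.}\tag{4}$$

**Lemma 5.2.** *Let $X$ be closed with $\phi(X)\le2r-2$. The free variables can be partitioned into* blocks *such that each block $T$ equals $Z_T\setminus X^+$ for a closed set $Z_T\supseteq X$ with $\phi(Z_T)=\phi(X)+2$.*

*Proof.* Let $v$ be free. Adding one variable raises $\phi$ by at most 2, so $X\cup\{v\}$ is a 2-extension by (4). All 2-extensions are tiny. If $A$ and $B$ are 2-extensions containing $v$, then (4) applies to both $A\cap B$ and $A\cup B$. Submodularity shows that $A\cup B$ is a 2-extension.

Hence there is a unique maximal 2-extension $Z_v$ containing $v$. By (4) and maximality, it is closed.

If $u\in Z_v$ is free, then $Z_v\subseteq Z_u$. Thus $v\in Z_u$, and so $Z_u=Z_v$. The distinct sets $Z_v\setminus X^+$ therefore partition the free variables. ∎

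**Lemma 5.3.** *If $X\subseteq Z$ are closed, then every piece $D$ of $X$ lies in $Z$ or in a piece of $Z$.*

*Proof.* The set $Z\cup D$ is small, and submodularity gives

$$\phi(Z\cup D)\le\phi(Z)+\phi(X)+1-\phi\big(X\cup(Z\cap D)\big).$$

If $D$ meets $Z$, the right side is at most $\phi(Z)$, so $D\subseteq Z$ because $Z$ is closed. Otherwise the right side is $\phi(Z)+1$, so $Z\cup D$ is a 1-extension of $Z$. ∎

We will use one counting inequality several times. Let $X\subseteq Z$ be closed. Let $G$ be a set of constraints, none of which is inside $Z$ or inside $X\cup D$ for a single piece $D$ of $X$. Let $D_1,\dots,D_h$ be the pieces of $X$ outside $Z$ that $G$ meets, and put

$$A(Z,G)=Z\cup D_1\cup\dots\cup D_h\cup\Gamma_{Z\cup X^+}(G).$$

Then

$$\phi(A(Z,G))-\phi(Z)\le h+2|\Gamma_{Z\cup X^+}(G)|-2\alpha|G|.\tag{5}$$

Indeed, the variables of $D_i$, together with the constraints inside $X\cup D_i$ that meet $D_i$, contribute exactly 1. These constraints are distinct for different $i$, are not inside $Z$, and do not belong to $G$. The other new variables and the constraints of $G$ give the last two terms. Any further constraints only lower $\phi$.

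**Lemma 5.4.** *If $X\subseteq Z$ are closed, then every constraint inside $Z\cup X^+$ is inside $Z$ or inside $X\cup D$ for a single piece $D$ of $X$.*

*Proof.* Suppose $C$ is a counterexample, and apply (5) with $G=\{C\}$. Here $1\le h\le k$, so $A(Z,G)$ is small and properly contains $Z$. Since pieces exist, we are in the general case, where $2\alpha\ge k$. Thus $\phi(A(Z,G))-\phi(Z)\le h-2\alpha\le0$. This contradicts the closedness of $Z$. ∎

**Lemma 5.5.** *Let $X$ be closed.*

*(a) A single constraint that is not inside $X^+$ is loose over $X^+$.*

*Suppose also that $\phi(X)\le2r-2$. Let $T$ be a block, let $Z=Z_T$, and let $F=X^+\cup T=X^+\cup Z$.*

*(b) The set of constraints inside $Z$ but not inside $X^+$ is loose over $X^+$.*

*(c) For each piece $D'$ of $Z$, the set of constraints inside $Z\cup D'$ but not inside $F$ is loose over $F$.*

*Proof.* Let $G$ be a nonempty subset of the set in question. Then $A(X,G)$ is small. In (a) it is a union of at most $k+1$ tiny sets. In (b) and (c), Lemma 5.3 shows that it lies in $Z$ or in $Z\cup D'$, respectively. It also contains a free variable of $X$. So (4) and (5) give

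$$2|\Gamma_{X^+}(G)|+h\ge2\alpha|G|+2,$$

where $h$ counts the pieces of $X$ that $G$ meets. In the oblivious case $h=0$, and in the general case $h\le f_{X^+}(G)$. This proves (a) and (b). It also gives the inequality required in (c) when $G$ avoids $T$.

It remains to treat (c) when $G$ meets $T$. Since $Z$ has a piece, we are in the general case. The set $A(Z,G)$ lies in $Z\cup D'$ and properly contains $Z$. By the closedness of $Z$ and (5),

$$2|\Gamma_F(G)|+h'\ge2\alpha|G|+1,$$

where $h'$ counts the pieces of $X$ outside $Z$ that $G$ meets. The constraints of $G$ contain a variable from each of these pieces and also one from $T$. Hence $f_F(G)\ge h'+1$, which completes the proof. ∎

## 6 $\mathrm{LS}_+$ rank lower bounds

A *state* is a pair $(X,\rho)$, where $X$ is closed and $\rho\in\{\pm1\}^{X^+}$ satisfies every constraint inside $X^+$. Its point $y(X,\rho)$ equals $\rho$ on $X^+$ and $0$ elsewhere.

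**Lemma 6.1.** *There is a state with $X=\emptyset$.*

*Proof.* The empty set is closed by (2). By Lemma 5.4, it suffices to satisfy the constraints inside each piece separately. If there is a piece, we are in the general case.

Let $G$ be a nonempty set of constraints inside a piece, and let $V$ be its set of variables. Then $2|V|-2\alpha|G|\ge\phi(V)\ge1$. The number of variables that occur exactly once in $G$ is therefore at least

$$2|V|-k|G|\ge(d-1)|G|+1.$$

So some constraint has at least $d$ such variables. Satisfy the other constraints by induction on $|G|$, and then use these variables to satisfy this one, as Fact 2.1 allows. ∎

For $y=y(X,\rho)$, a block $T$, and $\sigma\in\{\pm1\}^T$, let $y^\sigma$ be $y$ with its coordinates in $T$ replaced by $\sigma$.

**Lemma 6.2.** *Let $(X,\rho)$ be a state with $\phi(X)\le2r-2$, and let $T$ be a block. There is a centered distribution $\nu_T$ on $\{\pm1\}^T$ such that, for every $\sigma$ in its support, $y^\sigma$ is a convex combination of points of states $(Z_T,\rho')$.*

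*Proof.* Write $Z=Z_T$ and $F=X^+\cup T$. Lemmas 5.5(b) and 4.2 give a centered $\nu_T$ such that $\rho\cup\sigma$ satisfies all constraints inside $Z$. By Lemma 5.4, it satisfies all constraints inside $F$.

Fix $\sigma$. Lemma 5.3 gives $F\subseteq Z^+$. For each piece $D'$ of $Z$, Lemmas 5.5(c) and 4.2 give a centered distribution on $D'\setminus F$ that satisfies the remaining constraints inside $Z\cup D'$. Sample from these independently to extend $\rho\cup\sigma$ to an assignment $\rho'$ on $Z^+$.

Lemma 5.4, with both closed sets equal to $Z$, shows that $(Z,\rho')$ is a state. Every newly assigned variable has mean zero, so $\mathbb E\,y(Z,\rho')=y^\sigma$. ∎

**Theorem 6.3.** *For $0\le j\le r$, the point of every state with $\phi(X)\le2(r-j)$ lies in $N_+^j(K_{\mathcal I})$.*

*Proof.* Let $y=y(X,\rho)$, and first take $j=0$. Constraints inside $X^+$ are satisfied by $\rho$. For any other constraint, Lemmas 5.5(a) and 4.2 express the restriction of $y$ to its scope as an average of satisfying assignments. Hence $y\in K_{\mathcal I}$.

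Now let $j\ge1$ and $Q=N_+^{j-1}(K_{\mathcal I})$. By induction $y\in Q$. By induction, Lemma 6.2, and convexity, we also have $y^\sigma\in Q$ for every block $T$ and every $\sigma$ in the support of $\nu_T$.

Let $\Sigma$ be the matrix that equals $\mathbb E_{\sigma\sim\nu_T}[\sigma\sigma^\top]$ on $T\times T$ for each block $T$, and is zero elsewhere. Put $Y=yy^\top+\Sigma$. Then $\Sigma$ is PSD and $Y$ has unit diagonal.

If $i\in X^+$, then $y+bY_i=(1+by_i)y$, as Definition 2.2 requires. If $i$ lies in a block $T$, then $y_i=0$. Since $\nu_T$ is centered,

$$y+bY_i=\mathbb E_{\sigma\sim\nu_T}\big[(1+b\sigma_i)\,y^\sigma\big].$$

The weights $1+b\sigma_i$ are nonnegative and have mean 1, so this point lies in $Q$. Therefore $y\in N_+(Q)$. ∎

*Proof of the lower bounds in Theorems 1.2 and 1.3.* Let

$$R=\frac{2\delta s}{3(k+1)}=\Theta\!\left(\frac{n}{\Delta^{1/(a-1)}\log\Delta}\right).$$

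The rank is always at least 1, because $0\in L_{\mathcal I}$. So we may assume $R\ge1$. Then $s\ge\log\Delta$. Since also $s\ge\kappa n/\Delta^2$, we have $s=\Omega(\log n)$, and (2) holds with high probability.

The integer $r=\lfloor R\rfloor$ satisfies (3). By Lemma 6.1 and Theorem 6.3, $N_+^r(K_{\mathcal I})$ is nonempty, and hence so is $N_+^r(L_{\mathcal I})$. Thus $\mathrm{rank}(\mathcal I)\ge r+1>R$. ∎

## 7 $\mathrm{LS}_+$ rank upper bounds

We need a standard consequence of Grothendieck's inequality. That inequality says that for every real matrix $A$ and all unit vectors $u_p,v_q$,

$$\Big|\sum_{p,q}A_{pq}\langle u_p,v_q\rangle\Big|\le2\max_{\xi_p,\zeta_q\in\{\pm1\}}\sum_{p,q}A_{pq}\xi_p\zeta_q.$$

**Lemma 7.1.** *Fix $N$ pairs $(p_i,q_i)\in\{0,\dots,n\}^2$, and let $\theta_1,\dots,\theta_N$ be independent uniform signs. With probability at least $1-4^{n+1}e^{-4n}$, every PSD matrix $M$ with unit diagonal satisfies $|\sum_i\theta_iM_{p_iq_i}|\le6\sqrt{nN}$.*

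*Proof.* For fixed $\xi,\zeta\in\{\pm1\}^{n+1}$, Hoeffding's inequality gives $\sum_i\theta_i\xi_{p_i}\zeta_{q_i}\le\sqrt{8nN}$ except with probability $e^{-4n}$. Take a union bound over $\xi,\zeta$, and apply Grothendieck's inequality to a Gram representation of $M$. ∎

**Proposition 7.2.** *Suppose $P$ has an unbalanced face of codimension $j+1$, where $0\le j\le k-2$. There is a constant $B\ge1$ with the following property. If $u$ is an integer with $2j\le u\le n$ and $\Delta(u/n)^j\ge B$, then with high probability no point of $N_+(K_{\mathcal I})$ has $u$ or more integral coordinates. Here $0^0=1$.*

*Proof.* Relabel the coordinates so that the face fixes $(z_1,\dots,z_j)=\tau$ and $z_{j+1}=\beta$. By the separating hyperplane theorem, there are reals $\lambda_p$ such that

$$\sum_{p>j+1}\lambda_pz_p\ge1$$

for every satisfying assignment $z$ in the face. If there is no such assignment, take $\lambda=0$.

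Fix an assignment $\rho$ to $u$ variables. Call a constraint *active* if $\rho$ assigns its first $j$ literals the values $\tau$. Each constraint is active with probability at least $(u/4n)^j$. If $B$ is large, the number $N$ of active constraints is therefore at least $4^{-j}Bn/2$, except with probability $e^{-4n}$.

Suppose $y\in N_+(K_{\mathcal I})$ extends $\rho$, with matrix $Y$. For an active constraint $(c,S)$, put $i=S_{j+1}$ and $b=\beta c_{j+1}$. If $1+by_i>0$, then $c\circ y^{i,b}_S$ is an average of satisfying assignments in the face. Applying the inequality above and clearing the denominator gives

$$1\le-by_i+\sum_{p>j+1}\lambda_p\big(c_p\,y_{S_p}+bc_p\,Y_{i,S_p}\big).\tag{6}$$

If $1+by_i=0$, then $y+bY_i=0$ and (6) holds with equality.

Sum (6) over the active constraints. Condition on all scopes and on the first $j$ signs of every constraint. The right side is then a linear combination of at most $2k$ sums of the form in Lemma 7.1, with

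$$M=\begin{pmatrix}1&y^\top\\y&Y\end{pmatrix}.$$

Except with probability $2k\cdot4^{n+1}e^{-4n}$, the existence of $y$ therefore implies

$$N\le6(1+2\|\lambda\|_1)\sqrt{nN}.$$

For large $B$ this contradicts the lower bound on $N$. There are at most $3^n$ choices of $\rho$ and $12<e^4$, so a union bound finishes the proof. ∎

*Proof of the upper bounds in Theorems 1.2 and 1.3.* Suppose $\ell\le1$. Then some face of codimension 1 is unbalanced, because if two opposite facets are balanced then so is the whole cube. Proposition 7.2 with $j=u=0$ gives $N_+(K_{\mathcal I})=\emptyset$. By (1), the rank is at most $k+1$.

Suppose $\ell\ge2$. Take $j=\ell-1$ and $u=\max\{2j,\lceil n(B/\Delta)^{1/j}\rceil\}$, with $\Delta_0\ge B$. Given a point of $N_+^{u+1}(K_{\mathcal I})$, conditioning on $u$ variables would produce a point forbidden by Proposition 7.2. By (1), the rank is at most $u+k+1$. ∎

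*Proof of Corollary 1.4.* Take the band predicate with $w=\ell-1$, where $k>w^2$ and $k\equiv w\pmod2$. The $\mathrm{LS}_+$ bound follows from Theorem 1.2, since deleting constraints cannot lower the rank.

Every satisfying assignment has $\sum_{p<q}z_pz_q\le(w^2-k)/2\le-1/2$. The predicate supports a centered distribution, so $\mathrm{cmplx}(P)=2$.

A $k$-round $\mathrm{SA}_+$ solution has a PSD second moment matrix $M$ that agrees on each scope with a distribution on satisfying assignments. Thus $\sum_{p<q}c_pc_qM_{S_pS_q}\le-1/2$ for every constraint. Summing and applying Lemma 7.1 gives, with high probability, $m/2\le6\binom k2\sqrt{nm}$. This is false for large $\Delta$. ∎

For $k$-XOR we have $\ell=k-1$ by Fact 2.1. The familiar short-cycle argument shows that the exponent $(\ell+1)/2=k/2$ is attained.

**Proposition 7.3.** *For even $k$ and fixed $\varepsilon>0$, random $k$-XOR with $m\ge n^{k/2+\varepsilon}$ has rank $O_\varepsilon(1)$ with high probability.*

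*Proof.* View each constraint as an edge joining the two halves of its scope. This multigraph has at most $n^{k/2}$ vertices. By the Moore bound, any $m/2$ of its edges contain a cycle of length $O_\varepsilon(1)$. So it has $\omega(1)$ edge-disjoint cycles of bounded length.

Every variable occurs an even number of times along a cycle. The constraints of each of these cycles are therefore contradictory with probability at least $1/2$ over the signs, independently. Conditioning on all variables of a contradictory cycle refutes the instance. ∎

## A Proof of Lemma 2.3

Put $\eta=2\alpha\delta=1/(4\log\Delta)\le1/4$. A set of size $v$ that violates (2) has at least $h=\lceil(1-\delta)v/\alpha\rceil$ constraints inside it. Note that $h\ge1$ and $v\le(\alpha+\eta)h\le2\alpha h$. The probability that such a set exists is at most

$$\binom nv\binom mh\Big(\frac vn\Big)^{kh}\le\left[\Big(\frac{en}v\Big)^{\alpha+\eta}\,\frac{2\alpha e\Delta n}{v}\,\Big(\frac vn\Big)^k\right]^h\le\left[\Lambda\Delta\Big(\frac vn\Big)^{a-1-\eta}\right]^h,$$

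where $\Lambda=2\alpha e^{\alpha+2}$.

Take $\kappa=(4\Lambda)^{-4}$. Since $a\ge3/2$, we have $a-1-\eta\ge1/4$ and $\Delta^{\eta/(a-1)}\le e^{1/2}<2$. For $v\le s$, the last bracket is therefore

$$\Lambda\,\Delta^{\eta/(a-1)}\Big(\frac{\kappa v}s\Big)^{a-1-\eta}\le\frac12\Big(\frac vs\Big)^{1/4}.$$

The total failure probability is at most $\sum_{v\ge1}2^{-v/(2\alpha)}(v/s)^{1/4}=O(s^{-1/4})$. ∎

## B Proof of Proposition 1.5

Both predicates are oblivious with $\ell=k-1$, so Theorem 1.2 gives the lower bound. The clause relaxation for NAE includes the inequalities of a random $k$-SAT formula. It therefore suffices to prove the upper bound for $k$-SAT.

Let $j=k-2$, take $B$ from Proposition 7.2, and set $u=\lceil n(B/\Delta)^{1/j}\rceil$. In the stated range, $u\ge\log^2n$. By taking $\Delta_0$ large, we may assume that $u/n$ is below any given constant and that $\log(n/u)=\Omega(\log\Delta)$.

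Let $\rho$ assign $x$ variables, where $2k\le x<u$. For literals $p,q$ on distinct unassigned variables, write $p\to q$ if some clause has its first $j$ literals falsified by $\rho$ and its last two equal to $\neg p,q$, in that order. Define

$$\gamma=4^{-k-1}\Big(\frac xu\Big)^j,\qquad h(x)=\left\lfloor\frac{\log(n/x)}{2\log(1/\gamma)}\right\rfloor.$$

Then $\gamma^{h(x)}n\ge\sqrt{nx}$.

**Claim B.1.** *With high probability, every such $\rho$ has a path $p_0\to\dots\to p_{h(x)}$ on distinct unassigned variables.*

*Proof.* The property is preserved by adding clauses. So we may use a Poisson number of clauses with mean $m/2$, which is at most $m$ with high probability.

Fix $\rho$. The numbers of clauses producing the different arcs are now independent Poisson variables. Each has mean at least

$$\frac m2\cdot\frac{(x/2)^j}{(2n)^k}\ge\frac{8\gamma}n.$$

We construct sets $A_0,\dots,A_{h(x)}$ of positive literals on disjoint sets of unassigned variables, with $|A_i|=\lceil\gamma^in/8\rceil$. Each literal in $A_{i+1}$ will have an arc from $A_i$. Choose $A_0$ arbitrarily.

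Given $A_0,\dots,A_i$, at least $n/2$ unassigned variables are unused, and the arcs leaving $A_i$ have not been examined. Each positive literal on an unused variable receives an arc from $A_i$ independently, with probability at least $1-e^{-\gamma^{i+1}}\ge\gamma^{i+1}/2$. By the Chernoff bound, we can choose $A_{i+1}$ except with probability

$$e^{-\gamma^{i+1}n/32}\le e^{-\sqrt{nx}/32}.$$

Following arcs backward from $A_{h(x)}$ gives the path.

There are at most $(2en/x)^x\le e^{\sqrt{nx}/64}$ choices of $\rho$, because $x/n$ is small. A union bound over $\rho$, $i$, and $x$ proves the claim. ∎

Suppose $N_+^R(L_{\mathcal I})$ contains a point. Spend $2k$ rounds conditioning until at least $2k$ coordinates are integral. While the current point has exactly $x<u$ integral coordinates, let $\rho$ be their values and take the path from Claim B.1. The variable of $p_0$ is fractional, so we can condition on $p_0$ being true. The clause inequalities then force every literal on the path to be true. This one round adds at least $h(x)+1$ integral coordinates.

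For $i\ge1$ and $2^{-i}u\le x<2^{-i+1}u$, we have $\log(1/\gamma)=O(i)$, so $h(x)+1=\Omega((\log\Delta)/i)$. The number of rounds needed to reach $u$ integral coordinates is thus at most

$$2k+\sum_{i=1}^{\lceil\log_2u\rceil}\left(1+O\!\left(\frac{i\,2^{-i}u}{\log\Delta}\right)\right)=O\!\left(\log n+\frac u{\log\Delta}\right)=O\!\left(\frac u{\log\Delta}\right).$$

If $k+1$ rounds still remain, then (1) puts the current point in $N_+(K_{\mathcal I})$, contradicting Proposition 7.2. Hence $\mathrm{rank}(\mathcal I)=O(u/\log\Delta)$, as required. ∎
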